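\documentclass[oneside,10pt]{amsart}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fH}{\mathfrak H}
\newcommand{\Hstep}{\cH_{\mathrm{step}}}
\newcommand{\Hco}{\cH_{\mathrm{co}}}
\newcommand{\Xco}{\cX_{\mathrm{co}}}
\newcommand{\lesW}{\le_{\mathrm{sW}}}
\newcommand{\eqsW}{\equiv_{\mathrm{sW}}}
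\newcommand{\Lim}[1]{\mathrm{lim}_{#1}}
\newcommand{\LimB}{\Lim{\N^\N}}
\newcommand{\blim}{\mathrm{blim}}
\newcommand{\LPO}{\mathrm{LPO}}
\newcommand{\ex}{\mathrm{ex}}

\begin{document}

\title{On the Exact Cost of Learning Continuous Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much noncomputability is needed for PAC learning over computable metric spaces. With $q$ halting queries per prediction, all computably presented classes of finite VC dimension can be agnostically learned to accuracy $\epsilon$ if and only if $\epsilon>2^{-(q+1)}$. We also find the exact worst-case strong Weihrauch degree of empirical risk minimization, which is strictly below the bound of Ackerman, Asilis, Di, Freer, and Tristan. The lower bounds hold already for decision stumps, cover improper learners, and need no access to a sample function. Finally, we characterize the classes that have a computable PAC learner.
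\end{abstract}

\maketitle

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}

Under mild measurability conditions, a class of binary hypotheses is \emph{probably approximately correct (PAC) learnable} exactly when its \emph{VC dimension} is finite, and it is then learned by any \emph{empirical risk minimizer (ERM)} \cite{Blumer}. The statistical side of this theorem is quantitative: one knows, up to constant factors, how many examples buy a given accuracy. The computational side is less well understood. The learners supplied by the theorem need not be computable \cite{ALT}, and so one would also like to know how much noncomputable help buys a given accuracy.

Ackerman, Asilis, Di, Freer, and Tristan \cite{AADFT} gave the first bounds of this kind for features in a computable metric space. They showed that a class with a computable presentation, indexed by a space $\cI$, has an ERM that is strongly Weihrauch reducible to the limit map $\Lim{\cI}$ \cite[Theorem~4.1]{AADFT}. As partial converses they built two classes that encode halting problems. From a \emph{proper} learner and a \emph{sample function}, one recovers the halting set in the first case and, after parallelization, the limit map on Baire space in the second \cite[Theorems~4.6 and~4.8]{AADFT}.

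In the present paper we replace these bounds by matching ones. Our main result, Theorem~\ref{thm:main}, says that each question to the halting problem exactly halves the attainable excess error: $q$ questions per prediction suffice to learn every computably presented class of finite VC dimension to accuracy $\epsilon$ if and only if
\[
\epsilon>2^{-(q+1)}.
\]
In terms of degrees, $\Lim{\cI}$ can be replaced by a strictly weaker map $\blim$, which does not depend on $\cI$, and this is optimal. The lower bounds cover improper learners, and the hard class encodes nothing: it is the class of decision stumps. Moreover, the conclusion of \cite[Theorem~4.8]{AADFT} holds, without properness and without a sample function, for \emph{every} class that effectively separates some point from points arbitrarily close to it.

The lower bounds for stumps exploit the undecidability of equality between features, so we also consider learners that are told which features coincide. In the worst case this information saves at most three questions. It does change which classes can be learned with no questions at all, and we characterize those classes in both models.

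The paper is organized as follows. Section~\ref{subsec:related} discusses earlier work, and Section~\ref{sec:prelim} recalls the background from computable analysis and learning theory. Section~\ref{sec:notions} sets up the measures of noncomputability that we use, along with two examples. Section~\ref{sec:bounds} proves the upper bounds, the lower bounds, and the characterizations.

\subsection{Related work}\label{subsec:related}

Computable PAC learning on the domain $\N$ was introduced in \cite{ALT}. Sterkenburg \cite{Sterkenburg} showed that a computable learner yields a computable witness to finite VC dimension, and deduced that some decidable class of VC dimension $1$ has no computable learner, even an improper one. Delle Rose, Kozachinskiy, Rojas, and Steifer \cite{DKRS} proved that such a witness is also sufficient, so that \emph{effective VC dimension} characterizes improper computable learning on $\N$. Theorem~\ref{thm:char ties} extends this characterization to all computable metric spaces. Its necessity half is Sterkenburg's argument. Its sufficiency half needs a different learner, since the one in \cite{DKRS} uses the finiteness of initial segments of $\N$. We also borrow from \cite{Sterkenburg} the device of running a learner on all samples drawn from a finite set.

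Brattka and Chirache \cite{BC} study the Weihrauch complexity of passing from a description of a class on $\N$ to a learner for it. For positive descriptions, they relate proper learning to the limit map and improper learning to weak K\H{o}nig's lemma. We instead follow \cite{AADFT} in fixing the class and measuring the learner itself. Remark~\ref{rem:discrete} compares the discrete and continuous situations.

The relation between halting queries and mind changes (Lemma~\ref{lem:queries}) is due to Beigel, Gasarch, and Hay \cite{BGH}. Lemma~\ref{lem:waiting} is the usual way of forcing mind changes, as in \cite{BG}, and extracting the jump from an effective discontinuity goes back to Grilliot \cite{Grilliot}. The learner in Theorem~\ref{thm:char ties} combines exponential weights \cite{LW} with leave-one-out analysis \cite{HLW}. Like the learners for partial concept classes in \cite{AHHM}, it works only with labelings of finite sets.

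\section{Preliminaries}\label{sec:prelim}

We use the framework of \cite{AADFT}, and cite its results by their numbers in the arXiv version. Write $[n]=\{0,\dots,n-1\}$ and $\cY=\{0,1\}$, and let $0^\omega$ be the infinite sequence of zeros.

\subsection{Computable metric spaces and Weihrauch reducibility}

A \defn{computable metric space} comes with a dense sequence of \defn{ideal points}, possibly in its completion, whose distances are uniformly computable. A \defn{name} of a point is a rapidly converging Cauchy sequence of ideal points with that limit. A \defn{realizer} of a map $f$ sends each name of each input $z$ to a name of $f(z)$, and $f$ is \defn{computable} if it has a computable realizer. A map that is computable relative to an oracle is continuous.

We say that $f$ is \defn{strongly Weihrauch reducible} to $g$, written $f\lesW g$, if there are computable $H$ and $K$ such that $H\circ G\circ K$ realizes $f$ whenever $G$ realizes $g$. The \defn{parallelization} $\widehat f$ applies $f$ to each term of a sequence. The map $\Lim{\cI}$ takes a convergent sequence in $\cI$ to its limit, and $\LPO\colon 2^\N\to\{0,1\}$ tells whether its input is $0^\omega$. The maps $\LimB$ and $\widehat{\LimB}$ are strongly Weihrauch equivalent to the Turing jump \cite[\S11.6]{BGP}. Each bit of the jump is an instance of $\LPO$, and so
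\begin{equation}\label{eq:LPO}
\LimB\lesW\widehat{\LPO}.
\end{equation}

\subsection{Learning theory}

Let $\cX$ be a computable metric space of \defn{features}. A \defn{hypothesis} is a Borel map $\cX\to\cY$, and a \defn{class} $\cH$ is a nonempty set of hypotheses. For a Borel distribution $\cD$ on $\cX\times\cY$, the \defn{error} and \defn{excess error} of a hypothesis $g$ are
\[
L_\cD(g)=\cD\{(x,y): g(x)\ne y\}
\qquad\text{and}\qquad
\ex_\cD(g)=L_\cD(g)-\inf_{h\in\cH}L_\cD(h).
\]
The \defn{empirical error} $L_S(g)$ is the fraction of a sample $S\in(\cX\times\cY)^{<\omega}$ that $g$ misclassifies.

\begin{definition}
A \defn{learner} is a Borel map $A\colon(\cX\times\cY)^{<\omega}\times\cX\to\cY$. We write $A_S$ for the hypothesis $A(S,\cdot)$, which need not belong to $\cH$. The learner is an \defn{ERM} for $\cH$ if $A_S$ is always an element of $\cH$ with least empirical error. It \defn{learns $\cH$ to accuracy $\epsilon$} if for each $\delta>0$ there is a number $m(\epsilon,\delta)$ such that
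\[
\Pr_{S\sim\cD^n}\bigl(\ex_\cD(A_S)>\epsilon\bigr)\le\delta
\]
for all $\cD$ and all $n\ge m(\epsilon,\delta)$. If this holds for every $\epsilon>0$, then $A$ is a \defn{PAC learner} for $\cH$, with \defn{sample function} $m$.
\end{definition}

\begin{definition}
A \defn{computable presentation} of $\cH$ is a computable map $\fH\colon\cI\times\cX\to\cY$, where the \defn{index space} $\cI$ is a computable metric space, such that $\cH=\{\fH(w,\cdot):w\in\cI\}$.
\end{definition}

As in the proof of \cite[Theorem~4.1]{AADFT}, the ideal points of an index space are taken to belong to it. Let $h_i$ be the hypothesis indexed by the $i$th ideal point. Since $\fH$ is continuous, every element of $\cH$ is a pointwise limit of hypotheses $h_i$. By dominated convergence, each $L_\cD$ and each $L_S$ has the same infimum over $\{h_i:i\in\N\}$ as over $\cH$.

We need two standard facts: uniform convergence and the no-free-lunch argument.

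\begin{theorem}[{\cite[Theorem~6.8]{UML}}]\label{thm:uc}
There is a constant $C_0$ with the following property. For every countable class of VC dimension at most $d$, where $d\ge1$, with probability at least $1-\delta$ over $S\sim\cD^n$ all its elements $g$ satisfy $|L_S(g)-L_\cD(g)|\le C_0\sqrt{(d+\ln(1/\delta))/n}$.
\end{theorem}

\begin{lemma}\label{lem:nfl}
Let $A$ be a PAC learner for $\cH$, and let $n\ge\max\{1,m(\frac1{10},\frac1{10})\}$. For a tuple $\bar x$ of $2n$ distinct features and $f\in\cY^{2n}$, let $\lambda(\bar x,f)=\E_{S\sim\cD^n}L_\cD(A_S)$, where $\cD$ is uniform on the pairs $(x_l,f_l)$. Then $\lambda(\bar x,f)\ge1/4$ for some $f$, while $\lambda(\bar x,f)\le1/5$ whenever an element of $\cH$ labels $\bar x$ by $f$.
\end{lemma}

\begin{proof}
Choose $f$ uniformly at random. A test feature lies outside the sample with probability at least $1/2$, and it is then misclassified with probability $1/2$. This gives the first claim. The second holds because the expected excess error is at most $\frac1{10}+\frac1{10}$.
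\end{proof}

\section{Notions of learning with bounded queries}\label{sec:notions}

A Weihrauch reduction to a limit map does not say how much of the limit is used. The following two measures do.

\begin{definition}
Let $F$ be a map from a space of named points to $\N$.
\begin{itemize}
\item $F$ is \defn{computable with $q$ queries} if an algorithm computes $F(z)$ from any name of $z$ after adaptively asking at most $q$ questions of the form ``does program $e$ halt when its oracle is the input name?''
\item $F$ is \defn{computable with $k$ mind changes} if an algorithm computes from any name of $z$ a sequence of guesses $(a_s)_{s\in\N}$ with limit $F(z)$, such that $a_s\ne a_{s+1}$ for at most $k$ values of $s$.
\end{itemize}
\end{definition}

For a learner the input is the pair $(S,x)$, so these resources are counted per prediction. Both notions can be relativized to a fixed oracle.

\begin{lemma}[{cf.\ \cite{BGH}}]\label{lem:queries}
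A map is computable with $q$ queries if and only if it is computable with $2^q-1$ mind changes. This holds uniformly, and relative to any oracle.
\end{lemma}

\begin{proof}
Whether the guesses change at least $j$ times is a halting question. Binary search therefore finds the number of changes with $q$ queries, and we can then wait for the last change.

Conversely, we may suppose that exactly $q$ questions are always asked. At stage $s$, run the algorithm for $s$ steps, answering ``yes'' just when the queried program halts within $s$ steps. If this run terminates after exactly $q$ questions, emit its result as the next guess. All sufficiently late stages follow the true computation. If two stages give different strings of answers, then at the first difference the same question is asked, and the later stage answers ``yes''. Hence the strings are lexicographically nondecreasing. As the string determines the result, the guesses change at most $2^q-1$ times.
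\end{proof}

Our lower bounds will force mind changes along the following spaces. Let $|p|$ denote the number of ones in $p\in2^\N$, and let $P_T=\{p\in2^\N:|p|\le T\}$, where each sequence serves as its own name.

\begin{lemma}\label{lem:waiting}
Let $(F_\omega)_{\omega\in\Omega}$ be a finite family of maps $P_T\to\N$, each computable with $k$ mind changes relative to some oracle. Then there are $p^0,\dots,p^T$ with $|p^j|=j$ such that, for every $\omega$, the sequence $F_\omega(p^0),\dots,F_\omega(p^T)$ changes at most $k$ times.
\end{lemma}

\begin{proof}
Let $p^0$ be the zero sequence. Given $p^j$, choose a stage $s_j$, later than those already chosen, at which the guesses for all the $F_\omega(p^j)$ are correct. These guesses depend on a finite prefix of $p^j$, which we take long enough to contain the earlier prefixes and all the ones of $p^j$. If $j<T$, let $p^{j+1}$ be this prefix followed by a one and then by zeros. On input $p^T$, the guess for $F_\omega$ at stage $s_j$ is $F_\omega(p^j)$, for each $j\le T$.
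\end{proof}

\begin{definition}
The \defn{bounded limit map} $\blim$ takes a number $k$ and a binary sequence that changes at most $k$ times, and returns the limit of the sequence.
\end{definition}

\begin{proposition}\label{prop:strict}
If an index space $\cI$ has more than one point, then $\blim\lesW\Lim{\cI}$ and $\Lim{\cI}\not\lesW\blim$.
\end{proposition}

\begin{proof}
Coding $0$ and $1$ by distinct ideal points gives $\blim\lesW\Lim{\cY}\lesW\Lim{\cI}$. Suppose that $\Lim{\cY}\lesW\blim$. On the zero sequence, the reduction outputs its bound $k$ after reading some prefix $0^u$. So the limit of a convergent binary sequence beginning with $0^u$ is computable with $k$ mind changes. Applying this to $0^u$ followed by the partial sums of $p$ modulo $2$, we compute $|p|\bmod 2$ on $P_{k+1}$ with $k$ mind changes. This contradicts Lemma~\ref{lem:waiting}.
\end{proof}

\subsection{Critical points and ties}

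The next notion expresses that a class makes real use of the continuity of its domain.

\begin{definition}
A class $\cH$ \defn{separates} $x$ from $x'$ if $h(x)\ne h(x')$ for some $h\in\cH$. A feature $x^*$ is \defn{critical} for $\cH$ if for each $t\in\N$ there is a feature $x_t$ within $2^{-t}$ of $x^*$ that $\cH$ separates from $x^*$. It is \defn{computably critical} if $x^*$ is computable and $(x_t)_{t\in\N}$ can be taken to be a computable sequence.
\end{definition}

We will want to distinguish the difficulty of learning from that of testing features for equality.

\begin{definition}
The \defn{tie pattern} of an input $\bigl((x_i,y_i)_{i\in[n]},x_n\bigr)$ to a learner is the set $\{(i,j):i,j\le n,\ x_i=x_j\}$. A learner is computable (possibly with queries or mind changes) \defn{given ties} if it is so when the tie pattern is supplied along with the name of the input.
\end{definition}

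When $\cX=\N$, there are no critical points and the tie pattern is computable.

\subsection{Examples}

\subsubsection{Decision stump}
Let $\cX=\R\setminus\Q$, and let $\Hstep$ consist of the indicator functions of the sets $\{x:x>c\}$ for $c\in\Q$. Since a feature never equals a cutoff, this class has a computable presentation with a discrete index space. It is linearly ordered, and has VC dimension $1$. The feature $\sqrt2$ is computably critical.

\subsubsection{Coordinate stump}
Let $\Xco$ consist of the pairs $(z,l)$, where $z\in(\R\setminus\Q)^N$ for some $N\ge1$ and $l\in[N]$. The distance from $(z,l)$ to $(z',l')$ is $\min\{1,\max_i|z_i-z'_i|\}$ if $l=l'$ and the tuples have equal length, and is $1$ otherwise. Let $\Hco$ consist of the indicator functions of the sets $\{(z,l):z_l>c\}$ for $c\in\Q$. This class also has a computable presentation and VC dimension $1$. Its purpose is that the features $(z,l)$, for $l\in[N]$, stay at mutual distance $1$ however close the coordinates of $z$ are.

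\section{Complexity of learners}\label{sec:bounds}

\subsection{Upper bounds}

As in \cite{AADFT}, we search through the ideal points of the index space. We change our mind only when the empirical error crosses one of finitely many levels.

\begin{theorem}\label{thm:upper}
Suppose $\cH$ has a computable presentation.
\begin{enumerate}
\item[(a)] There is an ERM $E$ for $\cH$ with $E\lesW\blim$. On samples of size $n$, an index of $E_S$ is computable with $\lceil\log_2(n+1)\rceil$ queries.
\item[(b)] For each $k$ there is a learner $A^k$ that is computable with $k$ mind changes, uniformly in $k$, and has the following property. If $\cH$ has VC dimension at most $d$, where $d\ge1$, then for every $\cD$ and $n\ge1$, with probability at least $1-\delta$ over $S\sim\cD^n$,
\[
\ex_\cD(A^k_S)\le\frac1{2k+2}+C\sqrt{\frac{d+\ln(1/\delta)}{n}},
\]
where $C$ is an absolute constant.
\end{enumerate}
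\end{theorem}

\begin{proof}
On the empty sample, return $h_0$. Now let $S$ have size $n\ge1$. Suppose we have uniformly computable hypotheses $g_0,g_1,\dots$ and rational levels $\theta_0>\dots>\theta_k$, such that $L_S(g_i)\le\theta_0$ for some $i$. Let $j$ be greatest such that $L_S(g_i)\le\theta_j$ for some $i$, and select the least such $i$. The selection is a Borel function of $S$.

The rationals $L_S(g_i)$ can be computed exactly. So we may scan the list, make a first guess when level $\theta_0$ is reached, and replace the guess only when a new level is reached. This computes the selected index, and hence the label that the selected hypothesis gives to a feature, with $k$ mind changes.

For (a), take $g_i=h_i$, $k=n$, and $\theta_j=1-j/n$. Every possible empirical error is a level, so we obtain an ERM. The bound $n$ can be read from the input, which gives $E\lesW\blim$. The bound on queries follows from Lemma~\ref{lem:queries}.

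For (b), list the two constant hypotheses and then the $h_i$, and take $\theta_j=\frac12-\frac{j}{2k+2}$. One of the constants reaches $\theta_0$. If the last level reached is $\theta_j$ with $j<k$, then every $g_i$ has empirical error greater than $\theta_j-\frac1{2k+2}$. Otherwise it is $\theta_k=\frac1{2k+2}$. In both cases
\[
L_S(A^k_S)\le\min_i L_S(g_i)+\frac1{2k+2}.
\]
Adding one hypothesis to a class raises its VC dimension by at most one. The claim therefore follows from Theorem~\ref{thm:uc}, applied to $\{g_i:i\in\N\}$ with dimension $d+2$.
\end{proof}

By Proposition~\ref{prop:strict}, part (a) strictly improves \cite[Theorem~4.1]{AADFT} for every index space with more than one point.

\subsection{Lower bounds}

\subsubsection{Arbitrary classes}

We begin with a bound that asks very little of either the class or the learner. Call a learner $A$ \defn{nontrivial} for $\cH$ if there is an $n\ge1$ such that $\Pr_{S\sim\cD^n}(L_\cD(A_S)<1/2)>0$ whenever some $h\in\cH$ has $L_\cD(h)=0$. Every PAC learner is nontrivial. Fixing such an $n$, write
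\[
x\approx x' \quad\text{when}\quad A(S,x)=A(S,x')\text{ for all }S\in(\{x,x'\}\times\cY)^n.
\]

\begin{lemma}\label{lem:approx}
The relation $\approx$ is reflexive, and each instance of it is decided by $2\cdot4^n$ values of $A$. If $\cH$ separates $x$ from $x'$, then $x\not\approx x'$. If $A$ is continuous, then each set $\{x':x\approx x'\}$ is open.
\end{lemma}

\begin{proof}
Only the claim about separation needs an argument. Suppose $h(x)\ne h(x')$ with $h\in\cH$, and let $\cD$ be uniform on $(x,h(x))$ and $(x',h(x'))$. Some sample $S$ from $\cD$ has $L_\cD(A_S)<1/2$. Then $A_S$ agrees with $h$ at both points, so $A(S,x)\ne A(S,x')$.
\end{proof}

\begin{theorem}\label{thm:critical}
Let $A$ be a nontrivial learner for a class $\cH$.
\begin{enumerate}
\item[(a)] If $\cH$ has a critical point, then $A$ is not computable relative to any oracle.
\item[(b)] If $\cH$ has a computably critical point, then $\LimB\lesW\widehat A$.
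\end{enumerate}
\end{theorem}

\begin{proof}
Let $x^*$ be critical, as witnessed by $(x_t)_{t\in\N}$. By Lemma~\ref{lem:approx}, the set $\{x':x^*\approx x'\}$ contains $x^*$ and none of the $x_t$. It is therefore not open, and $A$ is discontinuous.

For (b), let $x(p)=x_t$ if the first one of $p\in2^\N$ is at position $t$, and let $x(0^\omega)=x^*$. This map is computable, because $x(p)$ is within $2^{-t}$ of $x^*$ whenever $p$ begins with $t$ zeros. Now $p=0^\omega$ if and only if $x^*\approx x(p)$. So $\LPO(p)$ can be read from the values of $A$ on $2\cdot4^n$ inputs computed from $p$, with no further access to $p$. Hence $\widehat{\LPO}\lesW\widehat A$, and \eqref{eq:LPO} applies.
\end{proof}

In particular, for every computably presented class of finite VC dimension with a computably critical point, the ERM of Theorem~\ref{thm:upper} satisfies $\widehat E\eqsW\LimB$.

\begin{remark}\label{rem:discrete}
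No such bound holds for improper learners on $\N$. For a computably presented class of VC dimension $d$ on $\N$, the $d$-witnesses (Definition~\ref{def:witness}) form a nonempty, computably bounded $\Pi^0_1$ class. By the low basis theorem and the relativization of \cite[Theorem~3]{DKRS}, the class has a PAC learner of low Turing degree. This is the link with weak K\H{o}nig's lemma that appears in \cite{BC}.
\end{remark}

\begin{remark}
The class $\Hstep$ is a maximum class, so Theorem~\ref{thm:critical} shows that \cite[Corollary~4.5]{AADFT}, which asserts computable PAC learnability of such classes, must be read with ties given. The argument for it uses the number of distinct features in a sample. There is no conflict with \cite[Theorem~4.2]{AADFT}, where the algorithm need only terminate on samples consistent with the class.
\end{remark}

\subsubsection{Decision stumps}

We now match Theorem~\ref{thm:upper}. The idea is to start with all of the mass at the single feature $\sqrt2$, carrying both labels. Once the learner has settled on the majority label, we move part of the mass with that label away from $\sqrt2$, by a distance too small for it to have noticed. This reverses the majority, and we repeat. Mass labeled $1$ moves right and mass labeled $0$ moves left, so that some stump is always an optimal classifier.

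Fix $T\ge1$, a label $b$, and a real $\gamma$ with $0<\gamma<1/(2T-1)$. Give each \emph{type} $i\in\{0,\dots,T\}$ the label $y_i=(b+i)\bmod2$ and the probability $\mu_i$, where
\[
\mu_0=1-(2T-1)\gamma,\qquad \mu_i=2\gamma\quad(0<i<T),\qquad \mu_T=\gamma.
\]
Among the types $i\ge j$, let $e_j$ be the total probability of those with $y_i\ne y_j$. Those with $y_i=y_j$ then have total probability $e_j+\gamma_j$, where $\gamma_j=\sum_{i\ge j}(-1)^{i-j}\mu_i$. Thus
\[
\gamma_0=1-2T\gamma\qquad\text{and}\qquad\gamma_1=\dots=\gamma_T=\gamma.
\]
In particular, all the $\gamma_j$ equal $\gamma$ when $\gamma=1/(2T+1)$.

For $p\in P_T$ with ones at positions $t_0<\dots<t_{|p|-1}$, place type $i$ at
\[
\xi(p,i)=
\begin{cases}
\sqrt2+(2y_i-1)2^{-t_i}&\text{if }i<|p|;\\
\sqrt2&\text{otherwise}.
\end{cases}
\]
This is a computable map into $\R\setminus\Q$, since the first $t$ bits of $p$ determine its value to within $2^{-t}$. Let $\cD_p$ be the distribution of $(\xi(p,i),y_i)$ for $i\sim\mu$. For $\omega\in\{0,\dots,T\}^n$, let
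\[
S_\omega(p)=\bigl(\xi(p,\omega_l),y_{\omega_l}\bigr)_{l\in[n]}.
\]
This sample does not depend on $\gamma$, and it has distribution $\cD_p^n$ when $\omega\sim\mu^n$.

\begin{lemma}\label{lem:gap}
Let $|p|=j$. Some element of $\Hstep$ misclassifies exactly the types $i\ge j$ with $y_i\ne y_j$. Every hypothesis $g$ with $g(\sqrt2)\ne y_j$ has $\ex_{\cD_p}(g)\ge\gamma_j$.
\end{lemma}

\begin{proof}
Choose a rational cutoff that is closer to $\sqrt2$ than any type $i<j$ is, lying to the left of $\sqrt2$ if $y_j=1$ and to the right otherwise. This stump is as claimed, and has error $e_j$. The hypothesis $g$ has error at least $e_j+\gamma_j$.
\end{proof}

We first use this construction to determine the degree.

\begin{theorem}\label{thm:degree}
\leavevmode
\begin{enumerate}
\item[(a)] Every ERM $E$ for $\Hstep$ satisfies $\blim\lesW E$.
\item[(b)] Every PAC learner $A$ for $\Hstep$ satisfies $\blim\lesW A$ relative to some oracle.
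\end{enumerate}
\end{theorem}

\begin{proof}
Given an input $(k,(a_s)_{s\in\N})$ to $\blim$, set $T=k+1$, $b=a_0$, and $\gamma=1/(2T+1)$. If $|p|$ is the number of changes in $(a_s)$, then $y_{|p|}=\lim_s a_s$.

For (a), let $p(s)=1$ just when $a_s\ne a_{s+1}$. Let $\omega$ list type $T$ once and every other type twice. The empirical distribution of $S_\omega(p)$ is $\cD_p$, so Lemma~\ref{lem:gap} gives $E(S_\omega(p),\sqrt2)=y_{|p|}$.

For (b), fix $n\ge m(\gamma/2,1/(T+2))$. Call $\omega\in\{0,\dots,T\}^n$ \emph{good} for $p$ if $A(S_\omega(p),\sqrt2)=y_{|p|}$. By Lemma~\ref{lem:gap}, for each $p$ a random $\omega\sim\mu^n$ fails to be good with probability at most $1/(T+2)$. So for every $T$-element subset of $\N$, some $\omega$ is good for the characteristic sequences of all $T+1$ of its initial segments. Color the subset by the first such $\omega$. By Ramsey's theorem, there are an infinite set $M\subseteq\N$ and a single $\omega$ that colors all $T$-element subsets of $M$. Every subset of $M$ of size at most $T$ is an initial segment of one of these, so $\omega$ is good for every $p\in P_T$ supported on $M$.

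Let the oracle list such a pair $(M,\omega)$ for each $T$ and $b$. The reduction lets $p$ have a one at the $s$th element of $M$ just when $a_s\ne a_{s+1}$, and zeros elsewhere, and returns $A(S_\omega(p),\sqrt2)$.
\end{proof}

Thus $\blim$ is the least strong Weihrauch degree that can appear in Theorem~\ref{thm:upper}(a). Up to an oracle, it remains so if one asks only for an improper PAC learner. We next bound the accuracy that a given number of mind changes can achieve.

\begin{theorem}\label{thm:accuracy}
Let $A$ be a learner on $\R\setminus\Q$ whose restriction to samples of size $n$ is computable with $k$ mind changes relative to some oracle. Measure excess error against $\Hstep$.
\begin{enumerate}
\item[(a)] For each $\delta<\frac1{2k+2}$ there is a $\cD$ with $\Pr_{S\sim\cD^n}\bigl(\ex_\cD(A_S)>\frac1{2k+2}\bigr)>\delta$.
\item[(b)] There is a $\cD$ with $\Pr_{S\sim\cD^n}\bigl(\ex_\cD(A_S)\ge\frac1{4k+3}\bigr)>\frac14$.
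\end{enumerate}
\end{theorem}

\begin{proof}
For any choice of $T$ and $b$, the finitely many maps $F_\omega(p)=A(S_\omega(p),\sqrt2)$ are computable with $k$ mind changes relative to the oracle. Let $p^0,\dots,p^T$ be given by Lemma~\ref{lem:waiting}.

For (a), take $T=k+1$. When $\gamma=1/(2T)$ we have $\gamma_0=0$. So for either value of $b$, the distribution $\cD_{p^0}$ is concentrated on the feature $\sqrt2$ and has a uniformly random label. Choose $b$ so that, under this distribution, $A(S,\sqrt2)=b$ with probability at least $1/2$. The probability that $F_\omega(p^0)=b$ for $\omega\sim\mu^n$ is a polynomial in $\gamma$, and $T\delta<1/2$. We may therefore fix $\gamma$ slightly greater than $1/(2T)$ such that
\[
\Pr_{\omega\sim\mu^n}\bigl(F_\omega(p^0)=y_0\bigr)>T\delta.
\]
The sequence $y_0,\dots,y_T$ changes $k+1$ times, so for every $\omega$ in this event there is a $j\ge1$ with $F_\omega(p^j)\ne y_j$. Hence for some $j\in\{1,\dots,T\}$, we have $F_\omega(p^j)\ne y_j$ with probability greater than $\delta$. By Lemma~\ref{lem:gap}, the excess error for $\cD_{p^j}$ is then at least $\gamma>1/(2k+2)$.

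For (b), take $T=2k+1$, $b=0$, and $\gamma=1/(2T+1)=1/(4k+3)$. Let $f_j$ be the probability that $F_\omega(p^j)\ne y_j$. For every $\omega$, there are at least $T-k$ values $j<T$ with $F_\omega(p^j)=F_\omega(p^{j+1})$. For each of them, either $F_\omega(p^j)\ne y_j$ or $F_\omega(p^{j+1})\ne y_{j+1}$. Taking expectations gives $T-k\le\sum_{j<T}(f_j+f_{j+1})$, and so
\begin{equation}\label{eq:count}
\max_j f_j\ge\frac{T-k}{2T}=\frac{k+1}{4k+2}>\frac14.
\end{equation}
The claim now follows from Lemma~\ref{lem:gap}.
\end{proof}

Theorem~\ref{thm:accuracy} passes to every class containing $\Hstep$, since enlarging a class can only increase excess error. It also holds for the stumps on the noncomputable reals in \cite[\S3.2.2]{AADFT}: replace $\sqrt2$ by a noncomputable real, and add that real to the oracle. We arrive at our main result.

\begin{theorem}\label{thm:main}
For $q\in\N$ and $\epsilon\in(0,1)$, the following are equivalent.
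\begin{enumerate}
\item Every computably presented class of finite VC dimension is learned to accuracy $\epsilon$ by a learner that is computable with $q$ queries.
\item $\Hstep$ is learned to accuracy $\epsilon$ by a learner that is computable with $q$ queries relative to some oracle.
\item $\epsilon>2^{-(q+1)}$.
\end{enumerate}
The same holds for $k$ mind changes in place of $q$ queries, with condition \textup{(3)} replaced by $\epsilon>1/(2k+2)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:queries} with $k=2^q-1$, it is enough to treat mind changes. Clearly (1) implies (2). Theorem~\ref{thm:accuracy}(a) applies at every sample size, so (2) implies (3). Theorem~\ref{thm:upper}(b) shows that (3) implies (1).
\end{proof}

When the number of queries may grow with the sample, we obtain the price of the optimal statistical rate.

\begin{corollary}
Every computably presented class of finite VC dimension $d\ge1$ has a PAC learner with sample function $O((d+\ln(1/\delta))/\epsilon^2)$ that uses $\frac12\log_2n+O(1)$ queries on samples of size $n$. Every PAC learner for $\Hstep$ with such a sample function needs $\frac12\log_2n-O(1)$ queries.
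\end{corollary}

\begin{proof}
For the first claim, use $A^k$ with $k=\lceil\sqrt n\,\rceil$. For the second, suppose that $q$ queries are used at size $n$. For large $n$ we have $n\ge m(\epsilon,1/4)$ with $\epsilon=O(n^{-1/2})$, and Theorem~\ref{thm:accuracy}(b) gives $\epsilon\ge1/(2^{q+2}-1)$.
\end{proof}

\subsubsection{Learners that are given ties}

The preceding proofs use samples in which features coincide. For coordinate stumps we can do without these, by hiding the type of each feature in a random assignment.

\begin{theorem}\label{thm:ties}
Let $A$ be a learner on $\Xco$, and measure excess error against $\Hco$.
\begin{enumerate}
\item[(a)] Suppose that on samples of size $n$, the learner $A$ is computable with $k$ mind changes given ties, relative to some oracle. Then there is a $\cD$ with
\[
\E_{S\sim\cD^n}\,\ex_\cD(A_S)\ge\frac1{16k+7}.
\]
Moreover, $\cD$ is uniform on finitely many examples whose features are at mutual distance $1$.
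\item[(b)] If $A$ is a PAC learner for $\Hco$, then $\LimB\lesW\widehat A$, by a reduction in which the tie patterns of the inputs to $A$ are fixed in advance.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $T=2k+1$, $b=0$, and $\gamma=1/(4k+3)$, and let $N$ be large. For $\tau\in\{0,\dots,T\}^N$ and $p\in P_T$, put $z=(\xi(p,\tau_l))_{l\in[N]}$, and let $\cD_{p,\tau}$ be uniform on the $N$ examples $((z,l),y_{\tau_l})$. For $\omega=(\tau,l_1,\dots,l_n,l)$, let $F_\omega(p)$ be the label that $A$ gives to $(z,l)$ when trained on the examples numbered $l_1,\dots,l_n$. The tie pattern of this input does not depend on $p$, so Lemma~\ref{lem:waiting} applies and yields $p^0,\dots,p^T$.

Draw $\tau\sim\mu^N$, and independently draw $l_1,\dots,l_n,l$ uniformly from $[N]$. The event $G$ that $l\notin\{l_1,\dots,l_n\}$ has probability at least $1-n/N$. Let
\[
f_j=\Pr\bigl(F_\omega(p^j)\ne y_j\bigm| G,\ \tau_l=T\bigr).
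\]
The count leading to \eqref{eq:count} is valid for any distribution of $\omega$, so we may fix $j$ with $f_j\ge(k+1)/(4k+2)$.

On $G$, the label $y_{\tau_l}$ is not used in forming the sample. Also $\xi(p^j,i)=\sqrt2$ for all $i\ge j$. So on $G$ the input defining $F_\omega(p^j)$ is unchanged when $\tau_l$ varies over $\{j,\dots,T\}$. It follows that $\Pr(F_\omega(p^j)\ne y_j\mid G,\ \tau_l=i)=f_j$ for every $i\ge j$, and hence
\[
\Pr\bigl(F_\omega(p^j)\ne y_{\tau_l}\bigm| G\bigr)\ge(e_j+\gamma)f_j+e_j(1-f_j)=e_j+\gamma f_j.
\]
Averaged over $\tau$, the expected error of $A$ on $\cD_{p^j,\tau}$ is therefore at least $e_j+\gamma f_j-n/N$. The coordinate stump with the cutoff from Lemma~\ref{lem:gap} has average error $e_j$. So for some $\tau$ the expected excess error is at least
\[
\frac{k+1}{(4k+2)(4k+3)}-\frac nN\ \ge\ \frac1{16k+6}-\frac nN,
\]
which suffices when $N$ is large.

For (b), take $n$ and $\lambda$ from Lemma~\ref{lem:nfl}. For $z\in(\R\setminus\Q)^{2n}$, let $\bar x(z)=((z,l))_{l\in[2n]}$. Let $z(0^\omega)=(\sqrt2,\dots,\sqrt2)$, and fix $f$ with $\lambda(\bar x(z(0^\omega)),f)\ge1/4$. If the first one of $p\in2^\N$ is at position $t$, let $z(p)_l=\sqrt2+(2f_l-1)2^{-t}$. In this case an element of $\Hco$ labels $\bar x(z(p))$ by $f$, so $\lambda(\bar x(z(p)),f)\le1/5$. The map $p\mapsto z(p)$ is computable, and $\lambda(\bar x(z(p)),f)$ is determined by finitely many values of $A$, on inputs whose tie patterns do not depend on $p$. These values decide $\LPO(p)$, and \eqref{eq:LPO} applies.
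\end{proof}

By (a), if $\Hco$ is learned to accuracy $\epsilon$ with $q$ queries given ties, then $\epsilon\ge1/(2^{q+4}-9)>2^{-(q+4)}$. By Theorem~\ref{thm:main}, this accuracy is attainable for every computably presented class of finite VC dimension with $q+3$ queries and no tie information. So ties save at most three queries in the worst case. We have not determined the exact threshold for learners that are given ties.

\subsection{Classes with computable learners}

It remains to say which classes need no queries at all. Neither result here assumes a computable presentation. The following definition is that of \cite{DKRS}, transferred to metric spaces.

\begin{definition}\label{def:witness}
A \defn{$d$-witness} for $\cH$ is a map $w$ from the $(d+1)$-tuples of distinct features to $\cY^{d+1}$ such that $(h(x_0),\dots,h(x_d))\ne w(x_0,\dots,x_d)$ for all such tuples and all $h\in\cH$. The class has \defn{finite effective VC dimension} if it has a computable $d$-witness for some $d$.
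\end{definition}

\begin{theorem}\label{thm:char ties}
A class $\cH$ on a computable metric space has a PAC learner that is computable given ties if and only if it has finite effective VC dimension. In that case the sample function can be taken to be polynomial in $1/\epsilon$ and $\ln(1/\delta)$.
\end{theorem}

\begin{proof}
Suppose there is such a learner. The rationals $\lambda(\bar x,f)$ of Lemma~\ref{lem:nfl} can be computed exactly from a tuple $\bar x$ of distinct features, because all the relevant tie patterns are known. Sending $\bar x$ to the first $f$ with $\lambda(\bar x,f)\ge1/4$ gives a computable witness.

Conversely, let $w$ be a computable $d$-witness. For finite $U\subseteq\cX$, let $V(U)$ be the set of maps $f\colon U\to\cY$ that differ from $w$ on every $(d+1)$-tuple of distinct elements of $U$. This set contains the restriction of each $h\in\cH$ and shatters no $d+1$ points. By the Sauer--Shelah lemma, $|V(U)|\le(|U|+1)^d$.

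Fix an integer $r\ge1$ and let $\beta=r/(r+1)$. Given a sample $B$ of size $r^3$ and a feature $x$, let $U$ consist of $x$ and the features in $B$. Give $f\in V(U)$ the weight $\beta^{M_B(f)}$, where $M_B(f)$ counts its mistakes on $B$. Let $\varphi(B,x)$ be the fraction of the total weight carried by those $f$ with $f(x)=1$. This rational is computable given ties, and depends only on $B$ and $x$, not on their names.

We first bound the expected loss of $\varphi$. Let $Z=(x_i,y_i)_{i\le r^3}$ be a sample of size $r^3+1$ with feature set $U$, and let $Z^i$ be $Z$ with example $i$ removed. Let $\rho$ and $\rho_i$ be the distributions on $V(U)$ proportional to $\beta^{M_Z}$ and $\beta^{M_{Z^i}}$. Since $M_Z-1\le M_{Z^i}\le M_Z$, we have $\rho_i\le\rho/\beta$. Hence
\[
\sum_i|\varphi(Z^i,x_i)-y_i|=\sum_i\rho_i\{f:f(x_i)\ne y_i\}\le\beta^{-1}\,\E_\rho M_Z.
\]
The entropy of $\rho$ equals $\ln(1/\beta)\,\E_\rho M_Z+\ln\sum_f\beta^{M_Z(f)}$, and is at most $\ln|V(U)|$. Bounding the sum below by its largest term, and using $\ln(1/\beta)\ge1/(r+1)$, we get
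\[
\E_\rho M_Z\le\min_f M_Z(f)+(r+1)\,d\ln(r^3+2).
\]
Now draw $Z$ from $\cD$, and write $L^*=\inf_{h\in\cH}L_\cD(h)$. The expectation of $\min_fM_Z(f)$ is at most $(r^3+1)L^*$. By exchangeability, for independent $B\sim\cD^{r^3}$ and $(x,y)\sim\cD$,
\[
\E|\varphi(B,x)-y|\le\Bigl(1+\frac1r\Bigr)\Bigl(L^*+\frac{(r+1)\,d\ln(r^3+2)}{r^3+1}\Bigr)\le L^*+\frac cr,
\]
where $c$ depends only on $d$.

Next we round. For $j\in\{1,\dots,r\}$, let $g_{B,j}(x)=1$ just when $\varphi(B,x)\ge j/r$. The mean of these $r$ labels is within $1/r$ of $\varphi(B,x)$. So $\Lambda(B)=\min_jL_\cD(g_{B,j})$ has expectation at most $L^*+(c+1)/r$. As $0\le\Lambda\le1$, Markov's inequality gives $\Pr(\Lambda\ge\E\Lambda+1/r)\le r/(r+1)$.

On a sample of size $n\ge2$, the learner takes the greatest $r$ with $r^5+r^3\le n$, and forms $r^2+1$ disjoint blocks of size $r^3$. The first $r^2$ blocks $B$ give $r^3$ candidates $g_{B,j}$. The learner uses the first candidate with least empirical error on the last block. (On smaller samples it outputs $0$.) It is computable given ties, and is Borel because each tie pattern defines a Borel set of inputs.

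Except with probability $(r/(r+1))^{r^2}\le e^{-r/2}$, some candidate has error at most $L^*+(c+2)/r$. By Hoeffding's inequality, except with probability $2r^3e^{-2r}$, the last block estimates the error of every candidate to within $1/r$. Outside these two events the excess error is at most $(c+4)/r$, which proves the theorem.
\end{proof}

Without ties, that is, in the original sense of \cite{AADFT}, the computably learnable classes are exactly those pulled back from computably learnable classes on $\N$.

\begin{theorem}\label{thm:char}
Suppose $\cX$ contains a computable dense sequence $(a_i)_{i\in\N}$, as it does whenever it contains its ideal points. A class $\cH$ on $\cX$ has a computable PAC learner if and only if both of the following hold.
\begin{enumerate}
\item There is a computable $\pi\colon\cX\to\N$ such that $h(x)=h(a_{\pi(x)})$ for all $h\in\cH$ and $x\in\cX$.
\item The class $\cH_\N=\{i\mapsto h(a_i):h\in\cH\}$ on $\N$ has finite effective VC dimension.
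\end{enumerate}
\end{theorem}

\begin{proof}
Let $A$ be a computable PAC learner for $\cH$. By Lemma~\ref{lem:approx}, the relation $\approx$ is decidable, and each set $\{x':x\approx x'\}$ is nonempty and open. So the least $i$ with $x\approx a_i$ exists and is computable from $x$. Call it $\pi(x)$. By the same lemma, $\cH$ does not separate $x$ from $a_{\pi(x)}$, which gives (1). Replacing each feature $i\in\N$ by $a_i$ and applying $A$ gives a computable PAC learner for $\cH_\N$, since errors are preserved under pushing a distribution forward. Theorem~\ref{thm:char ties} now gives (2).

Conversely, ties on $\N$ are decidable, so (2) and Theorem~\ref{thm:char ties} give a computable PAC learner for $\cH_\N$. Apply it after replacing every feature $x$ by $\pi(x)$. By (1), the elements of $\cH$ are exactly the compositions of elements of $\cH_\N$ with $\pi$, so the result is a computable PAC learner for $\cH$.
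\end{proof}

\begin{thebibliography}{AADFT21}

\bibitem[AADFT21]{AADFT}
N.~Ackerman, J.~Asilis, J.~Di, C.~Freer, and J.-B. Tristan, \emph{On computable learning of continuous features}, arXiv:2111.14630, 2021. Conference version: \emph{Computable PAC learning of continuous features}, LICS 2022, 7:1--7:12.

\bibitem[AABLU20]{ALT}
S.~Agarwal, N.~Ananthakrishnan, S.~Ben-David, T.~Lechner, and R.~Urner, \emph{On learnability with computable learners}, ALT 2020, PMLR \textbf{117}, 48--60.

\bibitem[AHHM21]{AHHM}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran, \emph{A theory of PAC learnability of partial concept classes}, FOCS 2021.

\bibitem[BGH89]{BGH}
R.~Beigel, W.~Gasarch, and L.~Hay, \emph{Bounded query classes and the difference hierarchy}, Arch. Math. Logic \textbf{29} (1989), 69--84.

\bibitem[BEHW89]{Blumer}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth, \emph{Learnability and the Vapnik--Chervonenkis dimension}, J. ACM \textbf{36} (1989), 929--965.

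\bibitem[BC26]{BC}
V.~Brattka and G.~Chirache, \emph{Uniform computability of PAC learning}, preprint, 2026.

\bibitem[BG11]{BG}
V.~Brattka and G.~Gherardi, \emph{Weihrauch degrees, omniscience principles and weak computability}, J. Symbolic Logic \textbf{76} (2011), 143--176.

\bibitem[BGP21]{BGP}
V.~Brattka, G.~Gherardi, and A.~Pauly, \emph{Weihrauch complexity in computable analysis}, Handbook of Computability and Complexity in Analysis, Springer, 2021, 367--417.

\bibitem[DKRS23]{DKRS}
V.~Delle Rose, A.~Kozachinskiy, C.~Rojas, and T.~Steifer, \emph{Find a witness or shatter: the landscape of computable PAC learning}, COLT 2023, PMLR \textbf{195}; arXiv:2302.04731.

\bibitem[Gri71]{Grilliot}
T.~Grilliot, \emph{On effectively discontinuous type-2 objects}, J. Symbolic Logic \textbf{36} (1971), 245--248.

\bibitem[HLW94]{HLW}
D.~Haussler, N.~Littlestone, and M.~Warmuth, \emph{Predicting $\{0,1\}$-functions on randomly drawn points}, Inform. and Comput. \textbf{115} (1994), 248--292.

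\bibitem[LW94]{LW}
N.~Littlestone and M.~Warmuth, \emph{The weighted majority algorithm}, Inform. and Comput. \textbf{108} (1994), 212--261.

\bibitem[SB14]{UML}
S.~Shalev-Shwartz and S.~Ben-David, \emph{Understanding machine learning: from theory to algorithms}, Cambridge University Press, 2014.

\bibitem[Ste22]{Sterkenburg}
T.~F. Sterkenburg, \emph{On characterizations of learnability with computable learners}, COLT 2022, PMLR \textbf{178}, 3365--3379.

\end{thebibliography}

\end{document}
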